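# The Implicit Bias of Random Douglas-Rachford Splitting and the Asymptotics of Nonexpansive Iterations without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what splitting algorithms compute when the problem has no solution, as in logistic regression on separable data. In a Hilbert space, the orbits of a nonexpansive operator without fixed points converge in direction if and only if its Browder path does. For operators definable in an o-minimal structure, this is always the case, and the $i$-th iterate is equivalent to $\alpha^{-\alpha}$ times the $i$-th point of the path, where $\alpha\in[0,1]$ is the growth exponent of the path. The same equivalent holds almost surely under random block-coordinate sweeping. We then show that a random Douglas-Rachford method follows a ridge regularization path, in a norm that depends explicitly on its step sizes, activation probabilities, and block structure. For logistic regression, this identifies the limit classifier on every training set.

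## 1 Introduction

Proximal splitting methods are attractive for training linear classifiers because their step sizes are not limited by the smoothness of the loss. A representative example is the random block-coordinate Douglas-Rachford algorithm of Briceño-Arias, Chierchia, Chouzenoux, and Pesquet [1], built on the random sweeping framework of [2]. Its convergence theory assumes that a minimizer exists. In logistic regression, this assumption fails as soon as the unpenalized features separate part of the data, and the weights then tend to infinity. Since predictions depend only on the direction of the weights, one needs to know whether this direction converges, and to what.

For gradient methods, this question has been studied under the name of implicit bias. Gradient descent on the logistic loss selects the Euclidean maximum margin direction [3]. This result was extended to partially separable data [4], stochastic gradients [5], and large steps [6]. For linear predictors with a general decreasing convex loss, the iterates and the regularization path have the same limit direction whenever one of them has a limit [7]. These analyses rely on gradient steps, and they do not cover splitting methods, whose governing operators do not derive from a potential.

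Less is known for a general nonexpansive operator $T$ on a Hilbert space. Pazy [8] proved that $T^iz/i$ converges, and a random coordinate version was obtained in [9]. The limit is zero, however, for separable logistic regression and for weakly infeasible conic feasibility problems [10]. Bauschke, Douglas, and Moursi [11] conjectured that $T^iz/\|T^iz\|$ still converges, and Ryu [12] gave a counterexample. In the theory of stochastic games, the convergence of $T^iz/i$ in arbitrary norms follows from a bounded variation property of discounted fixed points [13], which holds for definable operators [14]. For the operators of finite games, an expansion in fractional powers is known up to $O(\log i)$ [15]. None of these results gives the leading term of a general sublinear orbit.

The present work makes three contributions. The first is a characterization of the operators for which the conjecture of [11] is true (Theorem 1). The second is that it is true for every definable operator, which includes the usual splitting operators built from semialgebraic functions, exponentials, and logarithms. We obtain an exact equivalent of the iterates (Theorem 2), followed by an asymptotic expansion (Proposition 1), and we show that the equivalent survives random sweeping (Theorem 3). The comparison with discounted fixed points comes from [13, 14]. The new step is to use the variation of their *directions*, after a change of time that turns them into an approximate orbit.

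The third contribution concerns the algorithm of [1]. Without any definability assumption, it stays close to a deterministic proximal point sequence in an explicit norm (Theorem 4), which determines its implicit bias (Theorem 5). In particular, the block-diagonal inversion, introduced in [1] to save computations, changes the classifier. With a full inversion, minimizing the logistic loss may return exactly the least squares classifier.

Section 2 deals with general fixed point iterations, Section 3 with the Douglas-Rachford algorithm, and Section 4 with logistic regression. Section 5 concludes.

**Notation.** For vectors, $a_i\sim b_i$ means $\|a_i-b_i\|=o(\|b_i\|)$. We set $0^0=1$. Our convex analysis notation is that of [16]. *Definable* refers to a fixed o-minimal expansion of the real field [17], for instance the semialgebraic sets or the structure generated by the exponential [18]. We use the monotonicity theorem: a definable function of one variable is smooth of any prescribed finite order and monotone near $+\infty$, and its derivative is definable.

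## 2 Fixed point iterations

In Sections 2.1 and 2.2, $\mathcal K$ is a real Banach space and $T\colon\mathcal K\to\mathcal K$ is nonexpansive with no fixed point. For $s>0$, the strict contraction $\frac{s}{s+1}T$ has a unique fixed point $\zeta(s)$, which is nonzero and satisfies
$$
T\zeta(s)=(1+1/s)\,\zeta(s). \tag{1}
$$
We call $\zeta$ the *Browder path* of $T$ [19], and we set $r(s)=\|\zeta(s)\|$ and $\theta(s)=\zeta(s)/r(s)$.

**Lemma 1.** *The path $\zeta$ is continuous, and $r(s)/s$ is nonincreasing and bounded by $\|T0\|$. If $\mathcal K$ is Hilbertian or finite-dimensional, then $r(s)\to+\infty$.*

*Proof.* By (1), $(1+1/s)r(s)\le\|T0\|+r(s)$, which gives the bound. For $s<t$, we have
$$
T\zeta(s)-T\zeta(t)=(1+1/s)(\zeta(s)-\zeta(t))+(1/s-1/t)\zeta(t).
$$
Nonexpansiveness then yields
$$
\|\zeta(s)-\zeta(t)\|\le(1-s/t)\,r(t). \tag{2}
$$
This implies continuity and $r(s)\ge(s/t)r(t)$. Finally, suppose that $\zeta(s_n)$ is bounded for some $s_n\to+\infty$. Then $T\zeta(s_n)-\zeta(s_n)\to0$. Compactness, or the demiclosedness principle [16], produces a fixed point, which is excluded. ∎

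### 2.1 Direction of escape

**Theorem 1.** *Let $\mathcal K$ be a Hilbert space, let $z\in\mathcal K$, and let $u$ be a unit vector. The following are equivalent:*

1. *$\theta(s)\to u$ as $s\to+\infty$;*
2. *$\|T^iz\|\to+\infty$ and $T^iz/\|T^iz\|\to u$.*

*Proof.* Set $z_i=T^iz$. This sequence has bounded increments, and it is unbounded because $T$ has no fixed point [20]. Expanding $\|z_{i+1}-T\zeta(s)\|^2\le\|z_i-\zeta(s)\|^2$ with (1) gives
$$
\|z_{i+1}-\zeta(s)\|^2\le\|z_i-\zeta(s)\|^2+\tfrac2s\langle z_{i+1}-\zeta(s)\mid\zeta(s)\rangle .
$$
Hence the distance to $\zeta(s)$ does not increase as long as $\|z_{i+1}\|\le r(s)$.

For large $R$, let $n(R)$ be the largest $n$ such that $\max_{i\le n}\|z_i\|\le R$, and set $e(R)=z_{n(R)}/\|z_{n(R)}\|$. Then $z_{n(R)}=Re(R)+O(1)$. Fix $\eta\in\,]0,1[$. Any two unit vectors $a,b$ satisfy
$$
\|(1-\eta)a-b\|^2=(1-\eta)\|a-b\|^2+\eta^2 .
$$
Therefore, for $R=r(s)$ and $n((1-\eta)R)\le j\le n(R)$,
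$$
\|z_j/R-\theta(s)\|^2\le(1-\eta)\,\|e((1-\eta)R)-\theta(s)\|^2+\eta^2+O(1/R). \tag{3}
$$

If the second property holds, then $e(R)\to u$. Taking $j=n(R)$ in (3) gives $\limsup\|\theta(s)-u\|^2\le\eta$. Since $\eta$ is arbitrary, the first property follows.

Conversely, assume the first property. By Lemma 1, every large $R$ equals $r(s)$ for some $s\ge R/\|T0\|$. Set $\lambda=\limsup\|e(R)-u\|^2$. Taking $j=n(R)$ in (3) gives $\lambda\le(1-\eta)\lambda+\eta^2$ for every $\eta$, so $\lambda=0$. For any large $j$, we may now apply (3) with $R=m_j=\max_{i\le j}\|z_i\|$. We obtain $\limsup\|z_j/m_j-u\|\le\eta$ for every $\eta$. Since $m_j\to+\infty$, the second property follows. ∎

### 2.2 Asymptotic equivalent

We say that the path is *regular with index $\alpha$* if $r(s)\to+\infty$ and, on some interval $[s_0,+\infty[$, the direction $\theta$ has finite variation, $r$ is $C^1$ with $r'>0$, and $sr'(s)/r(s)\to\alpha$. In this case $\alpha=\lim\log r(s)/\log s$, and $\alpha\in[0,1]$ by Lemma 1.

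**Lemma 2.** *If $\mathcal K=\mathbb R^n$ and both $T$ and the norm are definable, then the path is regular. If they are semialgebraic, then $\alpha$ is a positive rational number and there exists $\bar\zeta\neq0$ such that $\zeta(s)\sim s^\alpha\bar\zeta$ and $\zeta'(s)\sim\alpha s^{\alpha-1}\bar\zeta$.*

*Proof.* Equation (1) shows that $\zeta$ is definable. The coordinates of $\theta$ are bounded and eventually monotone, so they have finite variation near infinity. Since $r\to+\infty$, the definable function $r'$ is eventually positive. The function $sr'(s)/r(s)$ is eventually monotone and lies in $[0,1]$, so it converges. The last claim follows from the Puiseux expansion of a semialgebraic curve. ∎

The next result provides the change of time on which our analysis rests.

**Lemma 3.** *Suppose that the path is regular with index $\alpha$. There exist unit vectors $\theta_i$ and positive numbers $R_i\uparrow+\infty$ with bounded increments such that*
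$$
T(R_i\theta_i)=R_{i+1}\theta_i,\qquad \sum_{i}\|\theta_{i+1}-\theta_i\|<+\infty,\qquad R_i\theta_i\sim\alpha^{-\alpha}\zeta(i). \tag{4}
$$

*Proof.* Starting from $s_0$, define $s_{i+1}>s_i$ by
$$
r(s_{i+1})=(1+1/s_i)\,r(s_i),
$$
and set $R_i=r(s_i)$ and $\theta_i=\theta(s_i)$. The recursion admits no finite limit, so $s_i\to+\infty$. Moreover, $R_{i+1}-R_i=r(s_i)/s_i\le\|T0\|$. The first two claims in (4) follow from (1) and from regularity. Since $\theta$ converges, it remains to prove that $R_i\sim\alpha^{-\alpha}r(i)$.

For $s_0\le s<t$, Cauchy's mean value theorem gives $\sigma\in\,]s,t[$ such that
$$
\log\frac{r(t)}{r(s)}=\frac{\sigma r'(\sigma)}{r(\sigma)}\,\log\frac ts .
$$
This has two consequences. First, $r(t)/r(s)\to K^\alpha$ when $s\to+\infty$ and $t/s\to K\in\,]0,+\infty[$. Second, $s_{i+1}=s_i(1+1/s_i)^{1/\alpha_i}$, where $0<\alpha_i\le1$ and $\alpha_i\to\alpha$.

If $\alpha>0$, then $s_{i+1}-s_i\to1/\alpha$. Hence $s_i/i\to1/\alpha$ and $R_i/r(i)\to\alpha^{-\alpha}$.

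If $\alpha=0$, then $s_{i+1}-s_i\ge1/\alpha_i\to+\infty$, so $R_i\ge r(i)$ for large $i$. For the reverse inequality, fix $K\ge1$. When $s_j\le Ki$, we have $R_{j+1}\le r(Ki)+\|T0\|$. When $s_j>Ki$, Lemma 1 gives $R_{j+1}-R_j\le r(Ki)/(Ki)$. Thus, for large $i$,
$$
R_i\le(1+1/K)\,r(Ki)+\|T0\| .
$$
Since $r(Ki)\sim r(i)$ and $K$ is arbitrary, $R_i\sim r(i)$. ∎

**Theorem 2.** *Suppose that the path is regular with index $\alpha$, as is the case under the assumptions of Lemma 2. Then $\theta(s)$ converges and*
$$
(\forall z\in\mathcal K)\qquad T^iz\sim\alpha^{-\alpha}\,\zeta(i).
$$
*In the semialgebraic case, $T^iz/i^\alpha$ converges to a nonzero vector independent of $z$, with $\alpha\in\mathbb Q\,\cap\,]0,1]$.*

*Proof.* Set $D_i=\|T^iz-R_i\theta_i\|$. By (4) and nonexpansiveness,
$$
D_{i+1}\le D_i+R_{i+1}\|\theta_{i+1}-\theta_i\|.
$$
Kronecker's lemma gives $D_i=o(R_i)$, and we conclude with (4) and Lemma 2. ∎

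To obtain further terms, we enlarge the structure to its Pfaffian closure, which is still o-minimal [21]. We use the following consequence of [21]. Let $\phi$ be definable and $C^1$ on a band
$$
\{(t,r)\mid t>t_0,\ \psi_1(t)<r<\psi_2(t)\},
$$
where $\psi_1,\psi_2$ are continuous and definable, or infinite. Then every solution of $R'=\phi(t,R)$ on $]t_0,+\infty[$ is definable, because its graph is a Rolle leaf.

**Proposition 1.** *Let $T$ be definable on a Euclidean space $\mathcal K$, let $z\in\mathcal K$, and let $\xi\colon[1,+\infty[\,\to\mathcal K$ be continuous and definable with $\xi(t)=O(t)$. Then either $T^iz-\xi(i)$ is bounded, or $T^iz-\xi(i)\sim R(i)u$ for a unit vector $u$ and a continuous nondecreasing definable function $R\to+\infty$.*

*Proof.* Set $T_t=T(\cdot+\xi(t))-\xi(t+1)$ and $y_i=T^iz-\xi(i)$. Then $y_{i+1}=T_iy_i$ and $\|T_t0\|=O(t)$.

For $r>0$, let $P_r$ be the projection onto the closed ball of center $0$ and radius $r$. By Brouwer's theorem, $P_r\circ T_t$ has a fixed point $y$. It satisfies
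$$
T_ty=y+\nu y/r,\qquad 0\le\nu\le\|T_t0\|,\qquad \|y\|=r\ \text{ if }\nu>0 .
$$
For two such triples $(r,y,\nu)$ and $(\tilde r,\tilde y,\tilde\nu)$, the monotonicity of $\mathrm{Id}-T_t$ gives
$$
\nu r+\tilde\nu\tilde r\le(\nu/r+\tilde\nu/\tilde r)\,\langle y\mid\tilde y\rangle\le\nu\tilde r+\tilde\nu r .
$$
If $r=\tilde r$, this forces $y=\tilde y$ or $\nu=\tilde\nu=0$. Hence $\nu=\nu(t,r)$ is well defined, definable, and nonincreasing in $r$. It is continuous, by uniqueness and compactness. The equation
$$
R'=\nu(t,R),\qquad R(1)=1,
$$
therefore has a global solution, which is nondecreasing and $O(t^2)$.

We claim that $R$ is definable near infinity. By cell decomposition, for large $t$, the function $\nu$ is $C^1$ outside the graphs of finitely many definable $C^1$ functions $\psi$. Each function $\psi'-\nu(t,\psi)$ is eventually of constant strict sign, or eventually zero. In the first case, $R-\psi$ vanishes at most once from then on. In the second case, $\psi$ solves the same equation, so $R=\psi$ after any meeting, since $\nu$ is nonincreasing in $r$. Thus $R$ eventually lies on one graph or within one band, and the claim follows.

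By definable choice [17], select a fixed point $R(t)\vartheta(t)$ of $P_{R(t)}\circ T_t$, with $\vartheta$ definable for large $t$. Then $\|\vartheta\|\le1$, $\vartheta$ has finite variation near infinity, and
$$
T_i\big(R(i)\vartheta(i)\big)=\big(R(i)+R'(i)\big)\vartheta(i).
$$
Since $R'$ is eventually monotone, $D_i=\|y_i-R(i)\vartheta(i)\|$ satisfies, for large $i$,
$$
D_{i+1}\le D_i+|R'(i+1)-R'(i)|+R(i+1)\,\|\vartheta(i+1)-\vartheta(i)\| .
$$
The middle terms telescope. Moreover, $R'/R$ has a limit, which is zero because $R=O(t^2)$. If $R$ is bounded, then so are $D_i$ and $y_i$. Otherwise $R'>0$ and $\|\vartheta\|=1$ eventually, and Kronecker's lemma gives $D_i=o(R(i))$. It remains to set $u=\lim\vartheta$ and to make $R$ constant on an initial interval. ∎

Since $T^iz=O(i)$, the proposition applies again to $\xi+Ru$. Every orbit thus has an asymptotic expansion in definable terms of decreasing orders, which continues for as long as the remainder is unbounded.

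As a first illustration, we describe the classical Douglas-Rachford method on weakly infeasible problems, such as those arising in semidefinite programming.

**Proposition 2.** *Let $V$ be a vector subspace of the Euclidean space $\mathbb R^n$. Let $C$ be a nonempty closed convex semialgebraic set, disjoint from $V$ but at zero distance from it, and let $T=\mathrm{Id}-P_V+P_C(2P_V-\mathrm{Id})$. There exist a rational $\alpha\in\,]0,1[$ and nonzero vectors $\bar a\in V$ and $\bar b\in V^\perp$ such that*
$$
(\forall z\in\mathbb R^n)\quad T^iz\sim(i/\alpha)^\alpha(\bar a+\bar b),\qquad\text{and}\qquad\alpha\|\bar a\|^2=(1-\alpha)\|\bar b\|^2 .
$$
*Moreover, $\bar a$ is a recession direction of $C$, and $\langle\bar b\mid\cdot\rangle\ge0$ on $C$.*

*Proof.* The operator $T$ is nonexpansive and semialgebraic, and it has no fixed point. Decompose $\zeta=a+b$ and $\bar\zeta=\bar a+\bar b$ along $V\oplus V^\perp$. Theorem 2 gives the equivalent. By (1),
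$$
c=P_C(a-b)=(1+1/s)a+b/s,\qquad q=a-b-c=-a/s-(1+1/s)b,
$$
and $q(s)$ is normal to $C$ at $c(s)$. Since the curve $c$ lies in $C$, we have $\langle q(s)\mid c'(s)\rangle=0$. Dividing by $s^{2\alpha-2}$ and using Lemma 2 gives $\alpha\|\bar a\|^2=(1-\alpha)\|\bar b\|^2$.

For $y\in C$, we have
$$
-\langle q\mid y\rangle\ge-\langle q\mid c\rangle=s^{-1}(1+1/s)\|\zeta\|^2 .
$$
Dividing by $s^\alpha$ gives $\langle\bar b\mid y\rangle\ge\lim s^{\alpha-1}\|\bar\zeta\|^2\ge0$. If $\alpha=1$, this separates $C$ strongly from $V$, which is excluded. So $0<\alpha<1$, and both $\bar a$ and $\bar b$ are nonzero. Finally, $\bar a=\lim s^{-\alpha}c(s)$ is a recession direction of $C$. ∎

For instance, let $C$ be the epigraph of $1/t$ on $]0,+\infty[$ and let $V$ be the horizontal axis. Then $\zeta(s)=s(s+1)^{-1/2}(1,1)$, so $T^iz\sim\sqrt{2i}\,(1,1)$.

### 2.3 Random sweeping

Let $\mathcal K=\mathcal K_1\oplus\dots\oplus\mathcal K_m$ be a separable Hilbert space, let $S\colon\mathcal K\to\mathcal K$ be firmly nonexpansive, and let $\mu\in\,]0,2[$. Let $(\varepsilon^{[i]})_{i\in\mathbb N}$ be independent and identically distributed in $\{0,1\}^m\setminus\{0\}$, with $p_j=\mathsf P[\varepsilon^{[0]}_j=1]>0$. Both $\varepsilon^{[i]}$ and $p=(p_j)_j$ act on $\mathcal K$ by blockwise multiplication. From a deterministic point $z^{[0]}$, we iterate
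$$
z^{[i+1]}=z^{[i]}-\mu\,\varepsilon^{[i]}Sz^{[i]}. \tag{5}
$$
As in [2], we use the norm $|||z|||^2=\sum_j\|z_j\|^2/p_j$. Let $\mathsf E_i$ denote the expectation conditioned on $\varepsilon^{[0]},\dots,\varepsilon^{[i-1]}$. For every $y\in\mathcal K$,
$$
\mathsf E_i|||z^{[i+1]}-y|||^2=|||z^{[i]}-y|||^2-2\mu\langle z^{[i]}-y\mid Sz^{[i]}\rangle+\mu^2\|Sz^{[i]}\|^2. \tag{6}
$$
The mean operator $\bar T=\mathrm{Id}-\mu pS$ is nonexpansive for this norm, because
$$
|||\bar Tz-\bar Ty|||^2\le|||z-y|||^2-\mu(2-\mu)\|Sz-Sy\|^2 .
$$

**Lemma 4.** *Let $(D_i)$ be a nonnegative adapted process with $D_0$ deterministic. Let $\sigma_i,e_i\ge0$ be numbers such that*
$$
\sqrt{\mathsf E_iD_{i+1}^2}\le\sqrt{D_i^2+\sigma_i^2}+e_i .
$$
*Let $(R_i)$ be a nondecreasing sequence of positive numbers with $\sum_i(\sigma_i^2/R_{i+1}^2+e_i/R_{i+1})<+\infty$. Then $D_i/R_i$ converges almost surely to a finite limit, which is zero if $R_i\to+\infty$.*

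*Proof.* Set $X_i=D_i^2/R_i^2$, $\eta_i=e_i/R_{i+1}$, and $a_i=1-R_i^2/R_{i+1}^2$. The inequality $(t+\eta)^2\le(1+\eta)(t^2+\eta)$ gives
$$
\mathsf E_iX_{i+1}\le(1+\eta_i)X_i-a_iX_i+(1+\eta_i)\big(\sigma_i^2/R_{i+1}^2+\eta_i\big).
$$
By the Robbins-Siegmund lemma [2, Lemma 2.2], almost surely $X_i$ converges and $\sum_ia_iX_i<+\infty$. If $R_i\to+\infty$, then $\sum_ia_i=+\infty$, so the limit is zero. ∎

**Theorem 3.** *Suppose that $S$ has no zero and that the Browder path $\zeta$ of $\bar T$ is regular with index $\alpha$ for $|||\cdot|||$. Regularity holds in particular when $\mathcal K$ is finite-dimensional and $S$ is definable. Then*
$$
z^{[i]}\sim\alpha^{-\alpha}\zeta(i)\qquad\text{almost surely.}
$$

*Proof.* Let $y\in\mathcal K$, and set $z=z^{[i]}$, $a=\|Sz-Sy\|$, and $b=\|Sy\|$. We have
$$
z^{[i+1]}-\bar Ty=z-y-\mu\big(\varepsilon^{[i]}(Sz-Sy)+(\varepsilon^{[i]}-p)Sy\big).
$$
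For the norm $|||\cdot|||$, the two random terms have conditional second moments at most $a^2$ and $b^2$, and the second one is centered. We use firm nonexpansiveness and the inequality $(a+b)^2\le\frac2\mu a^2+\frac2{2-\mu}b^2$ to obtain
$$
\mathsf E_i|||z^{[i+1]}-\bar Ty|||^2\le|||z-y|||^2-2\mu a^2+\mu^2(a+b)^2\le|||z-y|||^2+c\,|||\bar Ty-y|||^2,
$$
where $c=2/((2-\mu)\min_jp_j)$.

Apply Lemma 3 to $\bar T$ and take $y=R_i\theta_i$. Then $D_i=|||z^{[i]}-R_i\theta_i|||$ satisfies the recursion of Lemma 4 with
$$
\sigma_i^2=c\,(R_{i+1}-R_i)^2,\qquad e_i=R_{i+1}\,|||\theta_{i+1}-\theta_i||| .
$$
The series $\sum_ie_i/R_{i+1}$ converges by (4). So does $\sum_i\sigma_i^2/R_{i+1}^2$, because $(R_i)$ has bounded increments and $\sum_i(R_{i+1}-R_i)/R_{i+1}^2\le1/R_0$. Hence $D_i=o(R_i)$ almost surely, and (4) concludes. ∎

When $S$ has a zero and $\mathcal K$ is finite-dimensional, iteration (5) converges almost surely [2]. For definable operators, Theorem 3 describes all the remaining cases. The direction and the speed of escape are then deterministic, and they do not depend on the starting point.

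## 3 Optimization method

We consider the problem of [1], without assuming that it has a solution.

**Problem 1.** Let $\mathcal H_1,\dots,\mathcal H_B$ and $\mathcal G_1,\dots,\mathcal G_L$ be separable real Hilbert spaces, and set $\mathcal H=\bigoplus_b\mathcal H_b$. Let $f_b\in\Gamma_0(\mathcal H_b)$, let $h_\ell\colon\mathcal G_\ell\to\mathbb R$ be convex with a $\beta_\ell$-Lipschitz gradient, where $\beta_\ell>0$, and let $A_{\ell,b}\colon\mathcal H_b\to\mathcal G_\ell$ be linear and bounded. Minimize over $\mathcal H$ the function
$$
F(w)=\sum_{b=1}^Bf_b(w_b)+\sum_{\ell=1}^Lh_\ell\Big(\sum_{b=1}^BA_{\ell,b}w_b\Big).
$$

Set $\mathcal G=\bigoplus_\ell\mathcal G_\ell^B$, and write $F=\mathbf f+\mathbf h\circ\mathbf A$, where
$$
\mathbf f(w)=\sum_bf_b(w_b),\qquad\mathbf Aw=(A_{\ell,b}w_b)_{\ell,b},\qquad\mathbf h(v)=\sum_\ell h_\ell\Big(\sum_bv_{\ell,b}\Big).
$$
Choose $\tau_b>0$, $\gamma_\ell>0$, and $\rho_\ell\ge0$ such that $B\beta_\ell\rho_\ell\le1$ and $\gamma_\ell\rho_\ell<1$. With $\mathbf Dv=(\rho_\ell v_\ell)_\ell$, define on $\mathcal H\oplus\mathcal G$
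$$
\begin{aligned}
\mathbf B(w,v)&=(\mathbf A^*v,\ \mathbf Dv-\mathbf Aw),\\
\mathbf N(w,v)&=\partial\mathbf f(w)\times\big(\partial\mathbf h^*(v)-\mathbf Dv\big),\\
\mathbf U(w,v)&=\big((\tau_bw_b)_b,\ (\gamma_\ell v_\ell)_\ell\big).
\end{aligned}
$$
As shown in [1], the $\ell$-th block of $\partial\mathbf h^*$ is $(B\beta_\ell)^{-1}$-strongly monotone, and both $\mathbf B$ and $\mathbf N$ are maximally monotone.

**Algorithm 1** (random Douglas-Rachford splitting [1]). Take $\mu$, $z^{[0]}$, and $(\varepsilon^{[i]})$ as in Section 2.3, with $m=B+L$. For $i=0,1,\dots$
$$
\left\lfloor
\begin{aligned}
&x^{[i]}=(w^{[i]},v^{[i]})=(\mathrm{Id}+\mathbf{UB})^{-1}z^{[i]}\\
&\tilde x^{[i]}=(\tilde w^{[i]},\tilde v^{[i]})=(\mathrm{Id}+\mathbf{UN})^{-1}(2x^{[i]}-z^{[i]})\\
&z^{[i+1]}=z^{[i]}-\mu\,\varepsilon^{[i]}\big(x^{[i]}-\tilde x^{[i]}\big).
\end{aligned}\right.
$$

This is the iteration analyzed in the proof of [1, Proposition 1], with constant relaxation and exact evaluations. It is an instance of (5) for the scalar product $\langle\cdot\mid\mathbf U^{-1}\cdot\rangle$. Its behavior is governed by the norm
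$$
\|w\|_M^2=\langle w\mid Mw\rangle=\sum_{b=1}^B\frac{\|w_b\|^2}{p_b\tau_b}+\sum_{\ell=1}^L\frac{\gamma_\ell}{p_{B+\ell}}\sum_{b=1}^B\|A_{\ell,b}w_b\|^2, \tag{7}
$$
where $M$ is self-adjoint. With this norm we associate a proximal point sequence, started at $\omega_0=0$, and a regularization path:
$$
\omega_{i+1}=\operatorname*{argmin}_{w}\Big(F(w)+\frac{\|w-\omega_i\|_M^2}{2\mu}\Big),\qquad
\pi(s)=\operatorname*{argmin}_{w}\Big(F(w)+\frac{\|w\|_M^2}{2s}\Big).
$$

**Theorem 4.** *For every $\delta\in\,]0,1/2[$, almost surely,*
$$
\|w^{[i]}-\omega_i\|_M=O\Big(1+\max_{1\le j\le i}j^{-\delta}\|\omega_j\|_M\Big).
$$

*Proof.* We write $c$ for deterministic constants that do not depend on $i$.

*Step 1: the proximal sequence.* Set $\Delta_i=\omega_{i+1}-\omega_i$ and $g_i=\nabla\mathbf h(\mathbf A\omega_i)$. Then
$$
-\mu^{-1}M\Delta_i\in\partial\mathbf f(\omega_{i+1})+\mathbf A^*g_{i+1}. \tag{8}
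$$
Let $\beta=B\max_\ell\beta_\ell$. The monotonicity of $\partial\mathbf f$ and the $\beta^{-1}$-cocoercivity of $\nabla\mathbf h$ yield
$$
\frac{2\mu}{\beta}\|g_{i+2}-g_{i+1}\|^2\le2\langle\Delta_i-\Delta_{i+1}\mid\Delta_{i+1}\rangle_M\le\|\Delta_i\|_M^2-\|\Delta_{i+1}\|_M^2. \tag{9}
$$
In particular, $\|\Delta_i\|_M$ is nonincreasing. For $a\in\operatorname{dom}F$, the subgradient inequality gives
$$
\|\omega_{j+1}-a\|_M^2\le\|\omega_j-a\|_M^2-\|\Delta_j\|_M^2-2\mu\big(F(\omega_{j+1})-F(a)\big).
$$
Taking $a=\omega_j$ with $j\ge1$ shows that $\mu(F(\omega_j)-F(\omega_{j+1}))\ge\|\Delta_j\|_M^2$. Taking $a=\omega_n$ with $n>j\ge0$ then gives
$$
\|\omega_{j+1}-\omega_n\|_M^2\le\|\omega_j-\omega_n\|_M^2-\big(2(n-j)-1\big)\|\Delta_{n-1}\|_M^2 .
$$
Summing these inequalities, we obtain
$$
n\|\Delta_{n-1}\|_M\le\|\omega_n\|_M\qquad\text{and}\qquad\|\omega_j\|_M\le2\|\omega_n\|_M\quad(j\le n). \tag{10}
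$$

*Step 2: one iteration.* Write $(\mathrm{Id}+\mathbf{UB})(w,v)=Ew+E'v$, where $E$ and $E'$ are linear and bounded. Since $Ew=(w,-(\gamma_\ell A_{\ell,b}w_b)_{\ell,b})$, we have $|||Ew|||=\|w\|_M$. Set
$$
D_i=|||z^{[i]}-E\omega_i-E'g_{i+1}||| .
$$
Fix $i$, drop the superscript $[i]$, and define
$$
d=x-\tilde x,\qquad\xi=(\omega_{i+1},g_{i+1}),\qquad y=(\mathrm{Id}+\mathbf{UB})\xi,\qquad e=(-\mu^{-1}M\Delta_i,\,0).
$$
Algorithm 1 gives $\mathbf U^{-1}d-\mathbf Bx\in\mathbf N\tilde x$, and (8) gives $e-\mathbf B\xi\in\mathbf N\xi$. Hence
$$
\begin{aligned}
Q&:=\langle\tilde x-\xi\mid\mathbf U^{-1}d-\mathbf B(x-\xi)-e\rangle+\langle x-\xi\mid\mathbf B(x-\xi)\rangle\\
&\ge\sum_{\ell}\Big(\big((B\beta_\ell)^{-1}-\rho_\ell\big)\|\tilde v_\ell-g_{i+1,\ell}\|^2+\rho_\ell\|v_\ell-g_{i+1,\ell}\|^2\Big).
\end{aligned}
$$
For each $\ell$, the two coefficients are nonnegative and their sum is positive. Therefore
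$$
\|v-g_{i+1}\|\le c\big(\sqrt Q+\|d\|_{\mathbf U^{-1}}\big). \tag{11}
$$
Since $z-y=(\mathrm{Id}+\mathbf{UB})(x-\xi)$, the definition of $Q$ can be rearranged as
$$
\langle z-y\mid d\rangle_{\mathbf U^{-1}}=Q+\|d\|_{\mathbf U^{-1}}^2-\mu^{-1}\langle\tilde w-\omega_{i+1}\mid\Delta_i\rangle_M .
$$
Identity (6) thus becomes
$$
\mathsf E_i|||z^{[i+1]}-y|||^2=|||z-y|||^2-2\mu Q-\mu(2-\mu)\|d\|_{\mathbf U^{-1}}^2+2\langle\tilde w-\omega_{i+1}\mid\Delta_i\rangle_M. \tag{12}
$$
On the other hand, $D_i=|||z-y+E\Delta_i|||$ and $z-y=E(w-\omega_{i+1})+E'(v-g_{i+1})$. It follows that
$$
|||z-y|||^2\le D_i^2-2\langle w-\omega_{i+1}\mid\Delta_i\rangle_M+c\,\|v-g_{i+1}\|\,\|\Delta_i\|_M. \tag{13}
$$
When (13) is inserted in (12), the two scalar products combine into $2\langle\tilde w-w\mid\Delta_i\rangle_M$, which is at most $c\|d\|_{\mathbf U^{-1}}\|\Delta_i\|_M$. By (11) and Young's inequality, the negative terms in (12) absorb the terms involving $Q$ and $d$. Hence
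$$
\mathsf E_i|||z^{[i+1]}-y|||^2\le D_i^2+c\,\|\Delta_i\|_M^2 .
$$
Finally, $D_{i+1}\le|||z^{[i+1]}-y|||+c\|g_{i+2}-g_{i+1}\|$. The recursion of Lemma 4 therefore holds with $\sigma_i=c\|\Delta_i\|_M$ and $e_i=c\|g_{i+2}-g_{i+1}\|$.

*Step 3: summability.* Set $R_0=1$ and $R_i=1+\max_{1\le j\le i}j^{-\delta}\|\omega_j\|_M$. By (10), $\sigma_i/R_{i+1}\le c(i+1)^{\delta-1}$, which is square summable. By (9) and the Cauchy-Schwarz inequality,
$$
\sum_{i=n}^{2n-1}\frac{e_i}{R_{i+1}}\le\frac{c\sqrt n\,\|\Delta_n\|_M}{R_{n+1}}\le c\,n^{\delta-1/2},
$$
which is summable over $n=1,2,4,\dots$ Lemma 4 gives $D_i=O(R_i)$ almost surely. Since $(\mathrm{Id}+\mathbf{UB})^{-1}$ is bounded, $\|w^{[i]}-\omega_i\|_M\le cD_i$. ∎

We can now describe the implicit bias of the algorithm.

**Theorem 5.** *Suppose that $F$ has no minimizer. Then $\|w^{[i]}\|_M\to+\infty$ almost surely, and the following hold.*

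1. *If $\pi(s)/\|\pi(s)\|_M$ converges as $s\to+\infty$, then $w^{[i]}/\|w^{[i]}\|_M$ converges almost surely to the same limit. Otherwise, it almost surely fails to converge.*
2. *Suppose that $\mathcal H$ is finite-dimensional and that $F$ is definable. Then the directions converge, $\alpha=\lim_{s\to+\infty}\log\|\pi(s)\|_M/\log s$ exists in $[0,1]$, and*
$$
w^{[i]}\sim\alpha^{-\alpha}\,\pi(\mu i)\qquad\text{almost surely.}
$$
*If moreover $\alpha<1/2$, then $w^{[i]}-\omega_i$ is almost surely bounded.*

*Proof.* Let $T$ be the proximity operator of $\mu F$ in $(\mathcal H,\|\cdot\|_M)$. It has no fixed point, so $\omega_i=T^i0$ is unbounded, and $\|\omega_i\|_M\to+\infty$ by (10). For $i\ge n\ge1$, (10) also gives $R_i\le R_n+2n^{-\delta}\|\omega_i\|_M$, with $R_i$ as in Step 3. Hence $R_i=o(\|\omega_i\|_M)$, and Theorem 4 yields $w^{[i]}\sim\omega_i$ almost surely.

By (1), $\zeta(s)-T\zeta(s)=-T\zeta(s)/(s+1)$. The optimality condition defining $T$ then shows that
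$$
(1+1/s)\,\zeta(s)=T\zeta(s)=\pi(\mu(s+1)).
$$
The first claim follows from Theorem 1. In the definable case, Theorem 2 gives $\omega_i\sim\alpha^{-\alpha}\zeta(i)$, and (2) gives $\zeta(i)\sim\zeta(i-1)\sim\pi(\mu i)$. For the last claim, apply Theorem 4 with $\delta\in\,]\alpha,1/2[$. ∎

**Remark 1.**

1. The norm (7) does not involve $\mu$ or the shifts $\rho_\ell$. It depends on the sweeping law only through the marginal probabilities.
2. When $\alpha<1/2$, the random iterates inherit every unbounded term of the expansion of $\omega_i$ provided by Proposition 1.
3. Theorem 4 fails for $\delta=1/2$. Take $B=L=1$, $\mathcal H=\mathbb R$, $A_{1,1}=0$, $f_1(w)=-w$, and $p_1<1$. Then $\omega_i=\mu p_1\tau_1i$, and $w^{[i]}-\omega_i$ is a random walk with centered increments. By the law of the iterated logarithm, it is not $O(\sqrt i)$.

## 4 Sparse logistic regression

Let $(x_\ell,y_\ell)\in\mathbb R^N\times\{-1,+1\}$, $1\le\ell\le L$, be a training set, and set $a_\ell=y_\ell x_\ell$. Split the features into $B$ blocks, and take in Problem 1
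$$
A_{\ell,b}=a_{\ell,b}^\top,\qquad h_\ell(t)=h(t)=\log(1+e^{-t}),\qquad f_b=\lambda_b\|\cdot\|_{\kappa_b},
$$
with $\lambda_b\ge0$ and $\kappa_b\in[1,+\infty]$. The function $F$ is definable in the structure generated by the exponential.

### 4.1 Limit classifier

Following the decomposition of the data used in [4], define
$$
\mathcal C=\{w\mid\mathbf f(w)=0\ \text{ and }\ (\forall\ell)\ a_\ell^\top w\ge0\},\qquad I=\{\ell\mid(\exists w\in\mathcal C)\ a_\ell^\top w>0\}.
$$
Thus $I$ contains the samples that the unpenalized features can separate. Since $\mathcal C$ is a closed convex cone, the following hard margin problem is feasible and has a unique solution:
$$
\widehat w=\operatorname{argmin}\big\{\|w\|_M\ \big|\ w\in\mathcal C\ \text{ and }\ (\forall\ell\in I)\ a_\ell^\top w\ge1\big\}. \tag{14}
$$

**Proposition 3.** *The function $F$ has a minimizer if and only if $I=\varnothing$. If $I\neq\varnothing$, then for every admissible choice of the parameters,*
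$$
w^{[i]}/\log i\to\widehat w\qquad\text{almost surely.}
$$
*Suppose in addition that $\mathbf f=0$, that $I=\{1,\dots,L\}$, and that $M\widehat w=\sum_{\ell\in J}c_\ell a_\ell$ with every $c_\ell>0$, where $J=\{\ell\mid a_\ell^\top\widehat w=1\}$. Then $w^{[i]}=\widehat w\log i+O(1)$ almost surely.*

*Proof.* Set $F_0=\mathbf f+\sum_{\ell\notin I}h(a_\ell^\top\cdot)$. A recession direction $d$ of $F_0$ satisfies $\mathbf f(d)=0$ and $a_\ell^\top d\ge0$ for $\ell\notin I$. Then $d+t\widehat w\in\mathcal C$ for large $t$, which forces $a_\ell^\top d=0$ for $\ell\notin I$. So $F_0$ is constant along each of its recession directions, and it has a minimizer $\bar w$ [22, Theorem 27.1]. If $I=\varnothing$, then $F=F_0$. Otherwise $F(w+\widehat w)<F(w)$ for every $w$, so $F$ has no minimizer.

Assume that $I\ne\varnothing$. Comparing $\pi(s)$ with $\bar w+\widehat w\log s$ and using $h(t)\le e^{-t}$, we obtain
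$$
\big(F_0(\pi(s))-\min F_0\big)+\sum_{\ell\in I}h\big(a_\ell^\top\pi(s)\big)+\frac{\|\pi(s)\|_M^2}{2s}\le\frac{\|\widehat w\|_M^2\log^2s+O(\log s)}{2s}.
$$
The three terms on the left are nonnegative. The third shows that $\limsup\|\pi(s)\|_M/\log s\le\|\widehat w\|_M$. The second shows that $\liminf a_\ell^\top\pi(s)/\log s\ge1$ for $\ell\in I$. The first shows that $\mathbf f(\pi(s))$ is bounded, and that $a_\ell^\top\pi(s)$ is bounded from below for $\ell\notin I$. Every cluster point of $\pi(s)/\log s$ therefore solves (14). Hence $\pi(s)\sim\widehat w\log s$, and Theorem 5 applies with $\alpha=0$.

Under the additional assumptions, the function
$$
w\mapsto\sum_{\ell\in J}\big(\mu e^{-a_\ell^\top w}+c_\ell\,a_\ell^\top w\big)
$$
is coercive in $(a_\ell^\top w)_{\ell\in J}$, so it has a minimizer $w^\circ$. This point satisfies $\mu\sum_{\ell\in J}e^{-a_\ell^\top w^\circ}a_\ell=M\widehat w$. As in [3], we compare with $\xi_i=w^\circ+\widehat w\log i$. Since $h'(t)=-e^{-t}+O(e^{-2t})$, there exists $\eta\in\,]0,1]$ such that
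$$
\xi_i+\mu M^{-1}\nabla F(\xi_i)=\xi_i-\widehat w/i+O(i^{-1-\eta})=\xi_{i-1}+O(i^{-1-\eta}).
$$
The proximity operator of $\mu F$ for $\|\cdot\|_M$ maps the left-hand side to $\xi_i$. Hence
$$
\|\omega_i-\xi_i\|_M\le\|\omega_{i-1}-\xi_{i-1}\|_M+O(i^{-1-\eta}).
$$
Thus $\omega_i-\xi_i$ is bounded. By Theorem 5, $w^{[i]}-\omega_i$ is almost surely bounded as well. ∎

### 4.2 Role of the block structure

Suppose that $\mathbf f=0$ and that the data are separable. When $B=N$, the matrix $M$ is diagonal, and the algorithm returns the maximum margin classifier for rescaled features.

The outcome can be very different when $B=1$. Assume that the inputs are linearly independent, let $A$ be the matrix with rows $a_\ell^\top$, and set $q=(AA^\top)^{-1}\mathbf 1$. The vector $w_{\mathrm{LS}}=A^\top q$ is the minimum norm solution of the equations $x_\ell^\top w=y_\ell$, and (7) gives
$$
Mw_{\mathrm{LS}}=\sum_{\ell=1}^L\Big(\frac{q_\ell}{p_1\tau_1}+\frac{\gamma_\ell}{p_{1+\ell}}\Big)a_\ell .
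$$
By the optimality conditions of (14), $\widehat w=w_{\mathrm{LS}}$ if and only if all these coefficients are nonnegative. This holds whenever the ratios $p_1\tau_1\gamma_\ell/p_{1+\ell}$ are large enough, and small mini-batches increase these ratios.

For example, take $a_1=(1,0)$ and $a_2=(2,1)$. With $B=2$, problem (14) gives the Euclidean maximum margin solution $\widehat w=(1,0)$ for all parameters. With $B=1$ and $c=p_1\tau_1\gamma_2/p_3$, it gives
$$
\widehat w=\Big(1,\,-\min\Big\{1,\frac{2c}{1+c}\Big\}\Big).
$$
With unit step sizes and $p_1=1$, the full inversion thus yields $(1,-1)$. The two versions of the algorithm then assign opposite labels to the input $(1,2)$.

## 5 Conclusion

We have shown that the Browder path determines how nonexpansive iterations escape to infinity. It characterizes convergence in direction in Hilbert spaces, and it gives an exact equivalent of the iterates for definable operators, with or without random sweeping. For the Douglas-Rachford method of [1], the step sizes, the activation probabilities, and the block structure select the limit classifier through the norm (7). Our stochastic results assume independent activations, a constant relaxation, and exact proximal steps. We do not know whether every orbit of a definable nonexpansive operator stays at bounded distance from a single curve definable in some o-minimal structure.

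## References

1. L. M. Briceño-Arias, G. Chierchia, E. Chouzenoux, and J.-C. Pesquet, "A random block-coordinate Douglas-Rachford splitting method with low computational complexity for binary logistic regression," arXiv:1712.09131, 2017.
2. P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.
3. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.
4. Z. Ji and M. Telgarsky, "Risk and parameter convergence of logistic regression," arXiv:1803.07300, 2018.
5. M. S. Nacson, N. Srebro, and D. Soudry, "Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate," arXiv:1806.01796, 2018.
6. J. Wu, V. Braverman, and J. D. Lee, "Implicit bias of gradient descent for logistic regression at the edge of stability," arXiv:2305.11788, 2023.
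7. Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky, "Gradient descent follows the regularization path for general losses," in *Proc. COLT*, 2020.
8. A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel J. Math.*, vol. 9, 1971.
9. J. Paeng, J. Park, and E. K. Ryu, "Coordinate-update algorithms can efficiently detect infeasible optimization problems," arXiv preprint, 2023.
10. Y. Liu, E. K. Ryu, and W. Yin, "A new use of Douglas-Rachford splitting for identifying infeasible, unbounded, and pathological conic programs," *Math. Program.*, vol. 177, 2019.
11. H. H. Bauschke, G. R. Douglas, and W. M. Moursi, "On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings," *J. Fixed Point Theory Appl.*, vol. 18, 2016.
12. E. K. Ryu, "Cosmic divergence, weak cosmic convergence, and fixed points at infinity," *J. Fixed Point Theory Appl.*, vol. 20, 2018.
13. A. Neyman, "Stochastic games and nonexpansive maps," in *Stochastic Games and Applications*, Kluwer, 2003.
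14. J. Bolte, S. Gaubert, and G. Vigeral, "Definable zero-sum stochastic games," *Math. Oper. Res.*, vol. 40, 2015.
15. T. Bewley and E. Kohlberg, "The asymptotic solution of a recursion equation occurring in stochastic games," *Math. Oper. Res.*, vol. 1, 1976.
16. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
17. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
18. A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.
19. F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Arch. Ration. Mech. Anal.*, vol. 24, 1967.
20. F. E. Browder and W. V. Petryshyn, "The solution by iteration of nonlinear functional equations in Banach spaces," *Bull. Amer. Math. Soc.*, vol. 72, 1966.
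21. P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.
22. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
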